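# How Long to Wait when Data Gradually Reacts to Your Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In stateful performative prediction, a population takes many steps to settle after a model is deployed, and the learner is judged by its loss on the settled distribution. The learner can wait for the population, or it can extrapolate from transients, which Izzo, Ying and Zou call simulating the wait. We determine how much waiting is unavoidable. Consider a model with $d$ parameters, a population with $n\le d$ state variables and settling time $\tau$, and observation noise $\sigma$. Up to logarithmic factors, the minimax number of deployments needed to reach long-term gradient norm $\epsilon$ is
$$d+\frac{d^2\sigma^2}{\epsilon^4}+\Big(\frac{d^2\sigma\tau}{\epsilon^2}\Big)^{2/3}+n\tau$$
for strongly convex long-term losses. For nonconvex losses it is $\epsilon^{-2}$ times larger, provided $n$ is at least polylogarithmic. Thus one must wait once per state variable, and need not wait once per model parameter. The upper bound is attained by a new algorithm that never identifies the dynamics. The lower bounds hold for all randomized learners.

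## 1 INTRODUCTION

A model is performative when its deployment changes the data on which it is evaluated (Perdomo et al., 2020). This change is rarely immediate. A lender may revise its scoring rule every week, while applicants need a year to reorganize their finances. The data collected in any given week then says little about the eventual effect of that week's rule.

The obvious remedy is to leave each candidate model in place until the population settles. If settling takes $\tau$ steps and the model has $d$ parameters, one finite difference gradient costs about $d\tau$ deployments. Izzo et al. (2021) proposed to avoid this cost by fitting the population's dynamics and computing where they lead. In their experiments, the resulting method, Stateful PerfGD, can find the optimum in less than one settling time.

Their theorem bounds the squared gradient norm by $\widetilde O(T^{-1/5})$, plus a term determined by the estimation error. It does not say whether simulating is faster than waiting. Their central question therefore remains: how much time does a slow population cost, and how much of that time can a learner save?

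### 1.1 Our Contributions

We answer this question with matching upper and lower bounds in all five parameters $d,n,\tau,\sigma,\epsilon$. The bounds allow any batch size, down to one sample per deployment.

- **Waiting scales with the dimension of the state.** Fast probing confines the long-term gradient, approximately, to a known subspace of dimension $n+2$. Our algorithm waits only along that subspace. It needs no controllability or excitation assumption.
- **The remaining wait cannot be simulated.** There are populations for which every gradient step costs $\widetilde\Omega(n\tau)$ deployments, even with polynomially many samples per deployment. When $n=d$, plain waiting is minimax optimal up to logarithms.
- **Extrapolation has a price of its own, of order $\tau^{2/3}$.** This holds even if the population relaxes at a single known rate. In that case no waiting is needed, and the optimum can provably be found before the population settles.

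### 1.2 Related Work

Brown et al. (2022) introduced stateful performativity. They and Li and Wai (2022) study stable points, which need not minimize the long-term loss.

Ray et al. (2022) minimize the long-term loss under geometric decay by holding each model until the distribution mixes. Liu et al. (2023) obtain $\widetilde O(d^2\epsilon^{-6})$ samples for nonconvex losses and Markovian data, also holding each perturbation for a mixing period. He et al. (2025) avoid waiting when the steady-state sensitivities are supplied to the learner. To our knowledge, the optimal dependence on the settling time was not known in the model of Izzo et al. (2021).

Inferring steady states from transients is an old idea in process control and extremum seeking (Bamberger and Isermann, 1978; Moase and Manzie, 2012). Our identity (2) is a linearized Poisson equation, of the kind behind the policy gradient theorem (Sutton et al., 2000). We control its remainder by concentration of measure, as Shamir (2017) does for two-point gradient estimates. The new step is to treat the unknown value function as $n$ nuisance coefficients and never estimate them.

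The terms of our rate that do not involve $\tau$ are those of derivative-free optimization, and we claim no novelty for them (see Shamir, 2013; Xia and Yuan, 2026). Our lower bounds also have several precedents:

- Tsiamis and Pappas (2021) show that long chains of lags make linear systems hard to identify.
- Carmon et al. (2020) force an optimizer to discover hidden directions in sequence.
- Xia and Yuan (2026) gate each stage of such a sequence by a separate estimation problem, in dimension $\widetilde\Omega(\epsilon^{-2})$. Our keys play the role of their gates.
- Ou et al. (2026) and Zhou et al. (2026) show that the exponent in $\epsilon^{-2}$ is optimal for gradient queries in fixed dimension.

None of these results concerns the time needed to optimize a slow system.

## 2 PROBLEM SETUP

We use the parametric model of Izzo et al. (2021) with Gaussian data. At time $t$ the learner deploys $\theta_t\in\mathbb R^d$. The population state $\mu_t\in\mathbb R^n$, where $1\le n\le d$, is updated and then observed:
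$$\mu_t=m(\theta_t,\mu_{t-1}),\qquad \hat\mu_t=\mu_t+\sigma\xi_t,\qquad \xi_t\overset{\rm iid}\sim\mathcal N(0,I_n).$$
Here $0<\sigma\le1$. For a batch of $\sigma^{-2}$ samples from $\mathcal N(\mu_t,I_n)$, the observation $\hat\mu_t$ is the sample mean, which is sufficient. Every time step counts as one deployment.

The map $m$ is unknown. We write $\partial_i$ for the derivative in the $i$-th argument and assume $\|\partial_2m\|\le1-1/\tau$ for a known *settling time* $\tau\ge1$. Each $m(\theta,\cdot)$ then has a unique fixed point $\mu^*(\theta)$. The function $\mathcal L(\theta,\mu)=\mathbb E_{z\sim\mathcal N(\mu,I)}\ell(z;\theta)$ is known, and the long-term loss is
$$\mathcal L^*(\theta)=\mathcal L(\theta,\mu^*(\theta)).$$
The goal is an *$\epsilon$-stationary* model, one with $\|\nabla\mathcal L^*\|\le\epsilon$. We consider three settings.

**(a) General.** Neither the form of $m$ nor the learner is restricted.

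**(b) Geometric.** The learner knows that $m(\theta,\mu)=(1-1/\tau)\mu+\mu^*(\theta)/\tau$, but does not know $\mu^*$.

**(c) Patient.** The map $m$ is general, but the learner never replaces a model before deploying it for at least $\tau$ consecutive steps.

Norms of matrices and tensors are operator norms. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Why Can't We Always Extrapolate?

The first obstacle is noise. A probe lasting $r\ll\tau$ steps moves the state by a fraction $r/\tau$ of its eventual displacement, while averaging reduces the noise only to $\sigma/\sqrt r$. The extrapolated value has error of order $\sigma\tau r^{-3/2}$, so $r$ must grow like $\tau^{2/3}$.

The second obstacle is lags in series. If the model affects one variable, which affects a second, and so on, then rapid changes in the model barely reach the end of the chain. Logarithmically many lags suffice to push them below any polynomially small noise level.

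## 3 SIMULATE, THEN WAIT

Fix a model $\bar\theta$ and put $\bar\mu=\mu^*(\bar\theta)$. Let $A=\partial_2m$ and $B=\partial_1m$, evaluated at $(\bar\theta,\bar\mu)$. For $\phi\in\mathbb R^n$, define
$$\lambda=(I-A)^{-\top}\phi,\qquad g=B^\top\lambda.\tag{1}$$
When $\phi=\nabla_\mu\mathcal L(\bar\theta,\bar\mu)$, the chain rule gives $\nabla\mathcal L^*(\bar\theta)=\nabla_\theta\mathcal L(\bar\theta,\bar\mu)+g$. The difficulty lies in estimating $g$.

Let $\Phi(u,e)=\lambda^\top[m(\bar\theta+u,\bar\mu+e)-\bar\mu-Bu-Ae]$. If $\theta_t=\bar\theta+u$, the relation $\lambda^\top(I-A)=\phi^\top$ gives the exact identity
$$g^\top u=\phi^\top(\mu_{t-1}-\bar\mu)+\lambda^\top(\mu_t-\mu_{t-1})-\Phi(u,\mu_{t-1}-\bar\mu).\tag{2}$$
Up to a constant and a second-order remainder, the right side is observable except for the $n$ numbers in $\lambda$. Regressing the observations on $u$ therefore determines $g$ up to $O(n)$ unknown coefficients. We find the remaining coefficients by waiting.

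For a probe size $h\in(0,1]$, set
$$r=\Big\lceil\max\Big\{\frac{d\sigma^2}{h^4},\Big(\frac{\tau^2d\sigma^2}{h^4}\Big)^{1/3}\Big\}\Big\rceil,\quad H=\Big\lceil\tau\log\frac{4\tau d}{h^2}\Big\rceil,\quad K_q=\Big\lceil16q+64\log\frac1h\Big\rceil.$$
A *block* consists of $2r$ consecutive steps $t_0+1,\dots,t_0+2r$. With weights $\omega_i=\min\{i,2r-i\}/r^2$, which sum to one, define
$$\operatorname{Avg}(y)=\sum_{i=1}^{2r}\omega_i\,y_{t_0+i-1},\qquad \operatorname{Slope}(y)=\sum_{i=1}^{2r}\omega_i\,(y_{t_0+i}-y_{t_0+i-1}).$$

The subroutine $\operatorname{Measure}(\theta)$ estimates $\mu^*(\theta)$. In settings (a) and (c), it deploys $\theta$ for $H+r$ steps and averages the last $r$ observations. In setting (b), it deploys $\theta$ for $2r+1$ steps and returns $\operatorname{Avg}(\hat\mu)+\tau\operatorname{Slope}(\hat\mu)$ for the block formed by the last $2r$.

**Algorithm 1: estimating the long-term gradient at $\bar\theta$.**

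1. Set $\tilde\mu=\operatorname{Measure}(\bar\theta)$ and $\phi=\nabla_\mu\mathcal L(\bar\theta,\tilde\mu)$.
2. *Simulate.* In settings (b) and (c), set $S=\mathbb R^d$ and $q=d$. In setting (a), proceed as follows.
   - Deploy $\bar\theta+u_j$ throughout block $j$, for independent $u_j\sim\mathcal N(0,h^2I_d/d)$. Discard the first $\lceil H/(2r)\rceil$ blocks and keep the next $K_d$.
   - Over the kept blocks, let $U,Y,Z$ have rows $u_j^\top$, $\phi^\top\operatorname{Avg}_j(\hat\mu)$ and $\operatorname{Slope}_j(\hat\mu)^\top$.
   - Choose a subspace $S$ of dimension $q=\min\{d,n+2\}$ containing the columns of $U^\dagger[\mathbf 1,Y,Z]$.
3. *Wait.* Let the columns of $V$ be an orthonormal basis of $S$. For $K_q$ independent vectors $u'_j\sim\mathcal N(0,h^2I_q/q)$, forming the rows of $U'$, compute
$$X_j=\tfrac12\phi^\top\big[\operatorname{Measure}(\bar\theta+Vu'_j)-\operatorname{Measure}(\bar\theta-Vu'_j)\big].$$
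Let $\hat g$ be the projection of $VU'^\dagger X$ onto the unit ball.
4. Return $\widehat\nabla=\nabla_\theta\mathcal L(\bar\theta,\tilde\mu)+\hat g$.

The full method starts at $\bar\theta_0=0$ and iterates $\bar\theta_{i+1}=\bar\theta_i-\widehat\nabla_i/8$, with $h$ a small multiple of $\epsilon$.

## 4 THEORETICAL GUARANTEES

We assume that $m$ and $\mathcal L$ are twice continuously differentiable and satisfy:

1. $\|\partial_2m\|\le1-1/\tau$.
2. $\|\partial_1m\|\le1/\tau$ and $\|\nabla^2m\|\le1/\tau$.
3. $\|\nabla_\mu\mathcal L\|\le1$ and $\|\nabla^2\mathcal L\|\le1$.
4. $\|\mu_0-\mu^*(0)\|\le1$ and $\mathcal L^*(0)-\inf\mathcal L^*\le1$.

Differentiating $\mu^*(\theta)=m(\theta,\mu^*(\theta))$ twice and using $\|(I-\partial_2m)^{-1}\|\le\tau$ gives
$$\|\nabla\mu^*\|\le1,\qquad\|\nabla^2\mu^*\|\le2,\qquad\|\nabla^2\mathcal L^*\|\le4.\tag{3}$$
The scaling in Assumption 2 thus keeps the long-term problem equally smooth for every $\tau$, and isolates the cost of slowness.

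Let $T_{\rm nc}$ be the least number of deployments with which some randomized learner outputs an $\epsilon$-stationary model, with probability at least $2/3$, on every instance satisfying these assumptions. Define $T_{\rm sc}$ in the same way for instances with $\nabla^2\mathcal L^*\succeq I/2$. On such instances an $\epsilon$-stationary model is within $2\epsilon$ of the long-term optimum. Put
$$M=\frac{d\sigma^2}{\epsilon^4},\qquad R=1+M+(\tau^2M)^{1/3},\qquad\Lambda=\log\frac{d\tau}{\epsilon\sigma}.$$

**Theorem 1.** *Define*
$$P=\begin{cases}dR+n\tau&\text{in the general setting (a)},\\ dR&\text{in the geometric setting (b)},\\ dR+d\tau&\text{in the patient setting (c)}.\end{cases}$$
*There is a universal $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $1\le n\le d$, $\tau\ge1$ and $0<\sigma\le1$,*
$$\frac{cP}{\Lambda^2}\le T_{\rm sc}\le CP\Lambda^3,\qquad T_{\rm nc}\le\frac{CP\Lambda^2}{\epsilon^2}.$$
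*If $d\ge C\Lambda^2$, and in setting (a) also $n\ge C\Lambda^2$, then*
$$T_{\rm nc}\ge\frac{cP}{\Lambda^{12}\epsilon^2}.$$

We have not optimized the powers of $\Lambda$. The rest of this section gives the structure of the proof, and the appendices give the details.

### 4.1 Upper Bounds

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A call to Algorithm 1 is *warm* if the state $\mu$ at its start satisfies $\|\mu-\bar\mu\|_{L^2}\le2$. From now on, $\lambda$ and $g$ are defined by (1), using the vector $\phi$ from Step 1.

We first show that fast probing finds the right subspace.

**Lemma 2.** *For a warm call, $\|\operatorname{dist}(g,S)\|_{L^2}\le Ch$.*

The remainder in (2) can have size $h^2$, which would be too large for this bound. The point is that its fluctuations have size only $h^2/\sqrt d$, and its mean is absorbed by the intercept column. Waiting inside $S$ then recovers the gradient.

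**Lemma 3.** *A call uses at most $C\Lambda^2P$ deployments when $h\asymp\epsilon$. A warm call satisfies*
$$\|\widehat\nabla-\nabla\mathcal L^*(\bar\theta)\|_{L^2}\le Ch.$$
*In settings (a) and (c), a warm call ends with $\|\mu-\bar\mu\|_{L^2}\le2h$. In setting (b), the error bound holds whether or not the call is warm.*

### 4.2 Lower Bounds

We hide a Gaussian vector $k\in\mathbb R^p$, called a *key*, which the learner sees only through linear measurements. Say that $a_1,\dots,a_W\in\mathbb R^p$ are *$\sigma_0$-thin* if some subspace $E$ of dimension at most $p/4$ satisfies
$$\sum_{t=1}^W\operatorname{dist}(a_t,E)^2\le p^2\sigma_0^2/4.$$
Thin measurements cannot locate a key, even if they are chosen adaptively. Fix $r_0=10^{-3}$.

**Lemma 4.** *Let $k\sim\mathcal N(0,I_p/p)$. A learner observes $\langle k,a_t\rangle$ plus independent $\mathcal N(0,\sigma_0^2)$ noise for $t=1,\dots,W$. Each $a_t$ is determined by earlier observations and an independent random seed. If the sequence is always $\sigma_0$-thin, then every estimate $w$ based on the observations and the seed satisfies $\mathbb P(\|w-k\|\le r_0)\le e^{-2p}$.*

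Next we construct populations that make every experiment thin. Fix a smooth $\varrho$ with $\varrho(s)=s$ on $[0,5]$, $0\le\varrho'\le1$, and $\varrho'=0$ on $[6,\infty)$. The clipping map $\rho(w)=\varrho(\|w\|)w/\|w\|$, with $\rho(0)=0$, satisfies $\|\rho\|\le6$, $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le C$.

Write $\theta=(\theta',\theta'')\in\mathbb R^p\times\mathbb R^{d-p}$. Given a smooth function $f(w,x)$ on this space and numbers $\zeta,\varkappa\in(0,1]$ and $h\in[\epsilon,1/2]$, put
$$\varphi(\theta)=\zeta h^2f(\theta/h),\qquad\ell(z;\theta)=\tfrac\varkappa2\|\theta\|^2-z[1],$$
where $z[1]$ is the first coordinate of $z$. Call $\varphi$ *admissible* if two conditions hold:

- $|\varphi|$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$ are at most a small universal constant $c_*$.
- For $\|w\|\ge6$, the function $f$ depends on $w$ only through $w/\|w\|$.

The *direct population* starts at zero and has the geometric dynamics
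$$m(\theta,\mu)=(1-1/\tau)\mu+\varphi(\theta)e_1/\tau.$$

The *cascade population* first passes $\theta'$ through a chain of lags. Let $D=\lceil2\Lambda\rceil$, and suppose $\tau\ge30D$ and $3Dp<n$. Let $J$ be the shift $Je_i=e_{i+1}$ on $\mathbb R^{3D}$, with $Je_{3D}=0$. Let $b_{\rm in}$ and $b_{\rm out}$ be the unit vectors with equal positive entries on the first and last $D$ coordinates, respectively. For a small universal $c_1$, put
$$A_0=I-\frac{2D}\tau\Big(I-\big(1-\tfrac1D\big)J\Big),\qquad\Gamma=\frac{c_1}\tau\,b_{\rm out}^\top(I-A_0)^{-1}b_{\rm in}.$$
The state starts at zero. It consists of a first coordinate $y$ and the entries of a matrix $Q\in\mathbb R^{3D\times p}$, with
$$Q_t=A_0Q_{t-1}+\frac{c_1}\tau b_{\rm in}\,\rho(\theta'_t)^\top,\qquad y_t=\Big(1-\frac2\tau\Big)y_{t-1}+\frac2\tau\,\varphi\Big(\frac{Q_{t-1}^\top b_{\rm out}}\Gamma,\theta''_t\Big).$$
Any remaining coordinates are multiplied by $1-2/\tau$ at each step.

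In both populations the first coordinate obeys
$$y_t=(1-\beta)y_{t-1}+\beta\zeta h^2f(w_t,x_t),\tag{4}$$
with $\beta=1/\tau$ or $2/\tau$. The points $(w_t,x_t)$ and all other state coordinates are known functions of $\theta_1,\dots,\theta_t$ that do not involve $f$.

**Lemma 5.** *For admissible $\varphi$, both populations satisfy Assumptions 1–4 and have $\mathcal L^*(\theta)=\frac\varkappa2\|\theta\|^2-\varphi(\theta)$.*

*Moreover, let $\sigma_0\ge\sigma$. Take any deployments, any $W$ consecutive steps relabeled $1,\dots,W$, and any $\alpha_t\in[0,1]$. The vectors defined by*
$$a_0=0,\qquad a_t=(1-\beta)a_{t-1}+\beta\alpha_t\rho(w_t)\tag{5}$$
*are $\sigma_0$-thin, for an integer $W$ that depends only on the parameters and satisfies:*

- *(i) $W+1\asymp p\,\big(1+p\sigma_0^2+(\tau^2p\sigma_0^2)^{1/3}\big)$ for the direct population;*
- *(ii) $W\asymp p\tau$ for the direct population and a patient learner, if $p\ge16$;*
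- *(iii) $W\asymp p\tau/D$ for the cascade population, if $p\ge4D$.*

One key suffices for strongly convex losses. For nonconvex losses, we make the learner find about $\epsilon^{-2}$ keys in succession.

Take a complete binary tree of height $L\ge1$. Its leaves $j=0,\dots,2^L-1$ carry keys $k_j\in\mathbb R^p$, and each internal node carries a *center* $v\in\mathbb R^{p_0}$ of norm $4$. Keys and centers are called *secrets*. Order them recursively: left subtree, node, right subtree.

The variables are $u=(w,x_1,\dots,x_L)$, with $x_l\in\mathbb R^{p_0}$. At a node of height $l+1$ with center $v$, write
$$s=\|2^{-l/2}x_{l+1}-v\|.$$
A point is *$j$-blind* if $\|w-k_j\|\ge r_0$ and $s\ge3$ at every ancestor of $j$ that comes after $j$ in the order.

**Lemma 6.** *Let $\kappa=c_2/L^2$ for a small universal $c_2$. There is a smooth function $f$, determined by the secrets, with the following properties whenever all keys have norm at most $2$.*

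1. *We have $0\le f\le2^{L+1}$, $\|\nabla f\|\le C2^{L/2}$ and $\|\nabla^2f\|\le CL$. For $\|w\|\ge6$, $f$ depends on $w$ only through its direction.*
2. *If $\|\kappa u-\nabla f(u)\|\le\kappa r_0/4$, then $f(u)\ge2^L$.*
3. *For each $j$ in a fixed set of at least $2^{L-1}$ leaves, every $j$-blind point satisfies*
$$f(u)=f_j^\circ(u)+\kappa\,\alpha_j(u)\langle k_j,\rho(w)\rangle<2^L.\tag{6}$$
*The functions $f_j^\circ$ and $\alpha_j\in[0,1]$ are defined for all values of the secrets, and depend only on those preceding $j$.*

## 5 COMPARISON WITH WAITING

**The value of simulation.** Dividing case (c) of Theorem 1 by case (a), the best possible speedup over patient learners is, up to logarithms,
$$\min\Big\{\frac dn,\ 1+\frac\tau R\Big\}.$$
Simulation helps substantially when a large model acts on a population with few state variables and the observations are accurate. When $n=d$, it saves only logarithmic factors in the worst case. Since the batch size enters $\Lambda$ through its logarithm, this remains true for any polynomial batch size.

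**Finishing before the population settles.** In setting (b), $T_{\rm sc}$ is smaller than $\tau$ exactly when $d$ and $d^3M$ are, up to logarithms. For fixed $d,\sigma,\epsilon$, the proof gives $T_{\rm sc}=\Theta(\tau^{2/3})$ as $\tau\to\infty$, even with one sample per deployment. This agrees qualitatively with the linear experiments of Izzo et al. (2021), in which a fixed budget suffices for very slow populations only if the noise is small. Their algorithm, unlike ours, is not given the rate.

**Nondegeneracy assumptions.** Izzo et al. assume a lower bound on $\sigma_{\min}(\partial_2m)$, and their appendix also uses one on $\sigma_{\min}(\partial_1m)$. Our upper bounds need neither.

For $\tau\ge2$, the lower bounds involving $dR$ survive both assumptions. Add $(\theta[1],\dots,\theta[n])/(2\tau)$ to the direct map and $\theta[1]/2$ to the loss. Then $\sigma_{\min}(\partial_1m)\ge1/(4\tau)$, the long-term loss is unchanged, and the observations shift by known amounts.

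The cascade satisfies $\sigma_{\min}(\partial_2m)\ge1/2$, but its $\partial_1m$ is rank deficient. We therefore do not claim the $n\tau$ lower bound for populations whose entire state responds directly to the model.

## 6 CONCLUSION

We determined the minimax deployment complexity of stateful performative optimization up to logarithmic factors. Each gradient step incurs an extrapolation cost for every model parameter and a settling time for every state variable. A single algorithm attains both costs.

### 6.1 Societal Impact

Fast probing exposes people to rapidly changing decision rules, which may be unacceptable in lending or pricing. Theorem 1 gives the cost of prohibiting it. When $n$ is comparable to $d$, or when $R\ge\tau$, a requirement to keep each model in place for a settling time costs only logarithmic factors in the worst case.

### 6.2 Future Work

We leave open the optimal rate under a lower bound on $\sigma_{\min}(\partial_1m)$, where the learner may be able to steer the population. We also leave open whether $n\tau/\epsilon^2$ deployments are necessary for nonconvex losses when $n$ is a fixed constant, and the exact dependence on $\log(1/\sigma)$.

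## A PROOFS FOR §4.1

### A.1 Gaussian Facts

We use the following standard results. See Davidson and Szarek (2001) for (G2), and Boucheron et al. (2013) for Gaussian and spherical concentration.

- **(G1)** If $X\sim\mathcal N(0,a^2I)$ and $F$ is continuously differentiable, then $\operatorname{Var}F(X)\le a^2\,\mathbb E\|\nabla F(X)\|^2$.
- **(G2)** A $K\times q$ standard Gaussian matrix, $K\ge q$, has smallest singular value below $\sqrt K-\sqrt q-t$ with probability at most $e^{-t^2/2}$.
- **(G3)** If $k\sim\mathcal N(0,I_p/p)$, then $\mathbb P(\|k\|>2)\le e^{-p/2}$. If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $e$ is a unit vector, then $\mathbb P(\langle v,e\rangle\ge t)\le e^{-pt^2/2}$ for $t\ge0$.

Let $U$ be a $K_q\times q$ matrix with independent $\mathcal N(0,h^2/q)$ entries. Let $\mathcal G$ be the event $\sigma_{\min}(U)^2\ge K_qh^2/(4q)$. Applying (G2) with $t=\sqrt{K_q}/4$ gives $\mathbb P(\mathcal G^c)\le h^2$. For every random vector $\mathsf e$, however it depends on $U$,
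$$\mathbb E\big[\|U^\dagger\mathsf e\|^2\,\mathbf 1_{\mathcal G}\big]\le\frac{4q}{h^2}\max_j\mathbb E\,\mathsf e_j^2.\tag{7}$$

### A.2 Contraction and Measurement Error

Put $\delta=1-1/\tau$, so that $\delta^H\le h^2/(4\tau d)$. Assumptions 1 and 2 give
$$\|m(\theta,\mu)-m(\check\theta,\check\mu)\|\le\delta\|\mu-\check\mu\|+(1-\delta)\|\theta-\check\theta\|.\tag{8}$$
Every model deployed during a call satisfies $\|\theta_t-\bar\theta\|_{L^2}\le h$. Hence $t$ steps into a warm call,
$$\|\mu-\bar\mu\|_{L^2}\le2\delta^t+(1-\delta^t)h\le2.\tag{9}$$

Applied to scalar white noise of unit variance, $\operatorname{Avg}$ has variance $\sum\omega_i^2\le1/r$. The functional $\operatorname{Slope}$ has $2r$ nonzero coefficients, all of size $r^{-2}$, so its variance is $2/r^3$. Our choice of $r$ ensures
$$\frac{\sigma^2}r\le\frac{h^4}d,\qquad\frac{\sigma^2\tau^2}{r^3}\le\frac{h^4}d.\tag{10}$$

For every vector $v$ of norm at most one that is determined before a measurement begins, we claim that
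$$\big\|v^\top(\operatorname{Measure}(\theta)-\mu^*(\theta))\big\|_{L^2}\le Ch^2/\sqrt d.\tag{11}$$
In settings (a) and (c), by (3), (8) and (9), the transient error during a warm call has $L^2$ norm at most $3\delta^H$. In setting (b) there is no transient error, because $\mu_{t-1}+\tau(\mu_t-\mu_{t-1})=\mu^*(\theta_t)$. In all settings, (10) bounds the noise. This proves (11).

### A.3 Approximation Results

**Proof of Lemma 2.** Only setting (a) needs an argument. Let $\mathcal F$ be the history through Step 1. It determines $\bar\theta,\phi,\lambda,g$, and we have $\|\phi\|\le1$, $\|\lambda\|\le\tau$ and $\|g\|\le1$. By Assumptions 1 and 2,
$$\|\nabla\Phi(u,e)\|\le\|(u,e)\|,\qquad\|\nabla_e\Phi\|\le2\tau.$$

Let $t$ lie in a kept block $j$, and put $\Phi_t=\Phi(u_j,\mu_{t-1}-\bar\mu)$. Let $\bar\mu+\tilde e$ be the state that would occur at time $t-1$ if we reset the state to $\bar\mu$ at time $t-1-H$ and kept the same deployments. Put $\tilde\Phi_t=\Phi(u_j,\tilde e)$. By (8) and (9),
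$$\|\Phi_t-\tilde\Phi_t\|_{L^2}\le2\tau\cdot2\delta^H\le h^2/d.$$

Since at least $H$ steps were discarded, $\tilde\Phi_t$ is, given $\mathcal F$, a function of the Gaussian probes of Step 2 alone. Its conditional law depends only on the position $i$ of $t$ within its block. Call its conditional mean $\bar\Phi_i$.

Iterating (8) shows that $\tilde e$ is 1-Lipschitz in the concatenated probes. Minkowski's inequality also gives $\mathbb E[\|\tilde e\|^2\mid\mathcal F]\le h^2$. The pair $(u_j,\tilde e)$ is thus $\sqrt2$-Lipschitz, and (G1) yields
$$\operatorname{Var}(\tilde\Phi_t\mid\mathcal F)\le\frac{h^2}d\cdot2\,\mathbb E\big[\|u_j\|^2+\|\tilde e\|^2\mid\mathcal F\big]\le\frac{4h^4}d.$$
Therefore $\|\Phi_t-\bar\Phi_i\|_{L^2}\le3h^2/\sqrt d$.

Average (2) over each kept block with weights $\omega_i$, and set $b=\phi^\top\bar\mu+\sum_i\omega_i\bar\Phi_i$. This number is the same for all blocks, so
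$$Ug=Y+Z\lambda-b\mathbf 1+\mathsf e.$$
The entry $\mathsf e_j$ consists of the averaged fluctuations of $\Phi_t$ and the noise term $-\sigma[\phi^\top\operatorname{Avg}_j(\xi)+\lambda^\top\operatorname{Slope}_j(\xi)]$. The variables $\xi_t$ appearing here are independent of $\mathcal F$. By (10), $\mathbb E\,\mathsf e_j^2\le Ch^4/d$.

On $\mathcal G$ we have $U^\dagger U=I$, and hence $g-U^\dagger\mathsf e\in S$. Off $\mathcal G$ we have $\operatorname{dist}(g,S)\le1$. The lemma follows from (7). ∎

**Proof of Lemma 3.** Summing the square of (11) over $n\le d$ coordinates gives $\|\tilde\mu-\bar\mu\|_{L^2}\le Ch^2$. By Assumption 3 and (3),
$$\|\nabla\mathcal L^*(\bar\theta)-\nabla_\theta\mathcal L(\bar\theta,\tilde\mu)-g\|_{L^2}\le Ch^2.$$

Condition on the history before Step 3 and define
$$\Psi(u)=\tfrac12\phi^\top[\mu^*(\bar\theta+Vu)-\mu^*(\bar\theta-Vu)]-g^\top Vu.$$
This function is odd, and $\|\nabla\Psi(u)\|\le2\|u\|$ by (3). Thus (G1) gives $\mathbb E\Psi(u'_j)^2\le4h^4/q$. Together with (11), this shows that
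$$X=U'V^\top g+\mathsf e',\qquad\mathbb E(\mathsf e'_j)^2\le Ch^4/q.$$
Projection onto the unit ball does not increase the distance to $VV^\top g$, and leaves that distance at most 2. Applying (7) to $U'$ gives $\|\hat g-VV^\top g\|_{L^2}\le Ch$. Lemma 2 now gives the error bound.

In settings (a) and (c), a call lasts at least $H$ steps, so (9) gives the bound on its final state.

For $h\asymp\epsilon$ we have $r\le CR$, $H\le C\tau\Lambda$ and $K_q\le Cq\Lambda$. The number of deployments is $O(K_dr+K_{n+2}(H+r))$ in setting (a), $O(K_dr)$ in (b), and $O(K_d(H+r))$ in (c). Each is $O(\Lambda^2P)$. The learner in (c) is patient because $H\ge\tau$. ∎

**Proof of the upper bounds in Theorem 1.** Put $\nu=\epsilon/7$. Choose $h=c\epsilon\le1/2$ so that the error in Lemma 3 is at most $\nu$. Let $\mathcal E_i=\mathbb E\mathcal L^*(\bar\theta_i)-\inf\mathcal L^*$. Whenever the error bound applies to call $i$, smoothness gives
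$$\mathcal E_{i+1}\le\mathcal E_i-\tfrac1{16}\mathbb E\|\nabla\mathcal L^*(\bar\theta_i)\|^2+\tfrac1{16}\nu^2.\tag{12}$$

In setting (b) it always applies. In the other settings, call 0 is warm by Assumption 4. Suppose calls $0,\dots,i$ are warm, with $i\le16/\nu^2$. Then $\mathcal E_i\le2$, so (3) gives $\mathbb E\|\nabla\mathcal L^*(\bar\theta_i)\|^2\le8\mathcal E_i\le16$. The next step has $L^2$ length at most $(4+\nu)/8\le1$. Call $i+1$ therefore starts within $2h+1\le2$ of its equilibrium in $L^2$, and is warm.

For nonconvex losses, sum (12) over $N=\lceil16/\nu^2\rceil$ calls. A uniformly random iterate among $\bar\theta_0,\dots,\bar\theta_{N-1}$ has expected squared gradient norm at most $2\nu^2$.

For strongly convex losses, $\|\nabla\mathcal L^*\|^2\ge\mathcal L^*-\inf\mathcal L^*$, so $\mathcal E_{i+1}\le\frac{15}{16}\mathcal E_i+\frac1{16}\nu^2$. After $N=\lceil32\log(1/\nu)\rceil$ calls, $\mathcal E_N\le2\nu^2$, and the expected squared gradient norm is at most $16\nu^2$.

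Both bounds are below $\epsilon^2/3$. Markov's inequality completes the proof. ∎

## B PROOFS FOR §4.2

### B.1 Thin Experiments

**Proof of Lemma 4.** Given the seed and the observations, the vectors $a_t$ are determined. The likelihood is a product of Gaussian factors, so the posterior of $k$ is Gaussian with precision $pI+G$, where $G=\sigma_0^{-2}\sum_ta_ta_t^\top$.

The compression of $G$ to $E^\perp$ has trace at most $p^2/4$, so at most $p/4$ of its eigenvalues exceed $p$. By the Courant–Fischer theorem, $pI+G$ has at least $p'=\lceil p/2\rceil$ eigenvalues that are at most $2p$.

The projection of $k$ onto $p'$ corresponding eigenvectors has posterior density at most $(p/\pi)^{p'/2}$. A ball of radius $r_0$ in that space has volume at most $(2\pi er_0^2/p')^{p'/2}$. Every ball of radius $r_0$ in $\mathbb R^p$ thus has posterior probability at most $(4er_0^2)^{p/4}\le e^{-2p}$. ∎

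**Proof of Lemma 5.** For the direct population, the assumptions and the formula for $\mathcal L^*$ are immediate.

For the cascade, the triangle inequality gives $\|A_0\|\le1-2/\tau$ and $\|A_0-I\|\le4D/\tau$. For $i\ge j$, the $(i,j)$ entry of $(I-A_0)^{-1}$ is $\frac\tau{2D}(1-1/D)^{i-j}$. Since $(1-1/D)^{3D}\ge1/64$,
$$c_1/128\le\Gamma\le c_1/2.$$
Choose $c_1\le1/2$ with $c_1\|\nabla^2\rho\|\le1/2$, and then put $c_*=\frac14(c_1/128)^2$. For admissible $\varphi$,
$$\|\partial_2m\|\le1-\frac2\tau+\frac{2c_*}{\tau\Gamma},\qquad\|\partial_1m\|\le\frac{c_1+2c_*}\tau,\qquad\|\nabla^2m\|\le\frac1{2\tau}+\frac{2c_*}{\tau\Gamma^2}.$$
These bounds give Assumptions 1 and 2.

At equilibrium, $y=\varphi(\rho(\theta'),\theta'')$. If $\|\theta'\|\le5$, this equals $\varphi(\theta)$. Otherwise $\theta'/h$ and $\rho(\theta')/h$ have the same direction and norm at least 10, so it again equals $\varphi(\theta)$. This identifies $\mathcal L^*$. Assumption 3 is clear, and Assumption 4 follows from $|\varphi|\le c_*$.

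We turn to thinness.

*(i)* We have $\|a_t\|\le6$ and $\|a_t-a_{t-1}\|\le12/\tau$. Put
$$r'=\max\Big\{1,\Big\lfloor\frac{p\sigma_0^2}{144}\Big\rfloor,\Big\lfloor\Big(\frac{\tau^2p\sigma_0^2}{576}\Big)^{1/3}\Big\rfloor\Big\},\qquad W=(\lfloor p/4\rfloor+1)r'-1.$$
Let $E$ be spanned by $a_{ir'}$ for $1\le i\le\lfloor p/4\rfloor$. Since also $a_0=0\in E$, and $W\le pr'$,
$$\sum_t\operatorname{dist}(a_t,E)^2\le pr'\min\Big\{36,\frac{144(r'-1)^2}{\tau^2}\Big\}.$$
This is at most $p^2\sigma_0^2/4$, whichever term attains the maximum defining $r'$.

*(ii)* Take $W=\lfloor p\tau/8\rfloor$. A patient learner uses at most $W/\tau+2\le p/4$ models in these steps. Every $a_t$ lies in the span of the corresponding vectors $w_t$.

*(iii)* Here $w_t^\top=b_{\rm out}^\top Q_{t-1}/(\Gamma h)$ and $\|Q_t\|\le3c_1$. For $j\le D$, the vector $(A_0-I)^jb_{\rm in}$ is supported on the first $2D$ coordinates and is orthogonal to $b_{\rm out}$. Writing $\Delta$ for the forward difference, induction on $j$ therefore gives
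$$\Delta^jw_t^\top=b_{\rm out}^\top(A_0-I)^jQ_{t-1}/(\Gamma h),\qquad 0\le j\le D.$$
In particular, whatever models are deployed,
$$\|\Delta^Dw_t\|\le(4D/\tau)^D\cdot384/h.$$

Take $W=\lfloor p/(4D)\rfloor\lfloor\tau/30\rfloor$, and split the steps into $\lfloor p/(4D)\rfloor$ windows of equal length. In a window starting at $t_0$, Newton's formula reads
$$w_{t_0+i}=\sum_{j<D}\binom ij\Delta^jw_{t_0}+\sum_{j=0}^{i-D}\binom{i-1-j}{D-1}\Delta^Dw_{t_0+j}.$$
The coefficients in the second sum add to $\binom iD\le(ei/D)^D$. Since $i\le\tau/30$ and $4e/30\le1/e$, that sum has norm at most $384e^{-D}/h$.

Let $E$ be spanned by the vectors $\Delta^jw_{t_0}$, $j<D$, over all windows. Then $\dim E\le p/4$, and every $w_t$ is within $384e^{-D}/h$ of $E$. The same holds for $a_t$, which is a combination of these vectors with nonnegative coefficients of sum at most one. Using $W\le d\tau$, $h\ge\epsilon$ and $D\ge2\Lambda$, we obtain
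$$\sum_t\operatorname{dist}(a_t,E)^2\le d\tau\,\frac{384^2}{\epsilon^2}\Big(\frac{\epsilon\sigma}{d\tau}\Big)^4\le\frac{\sigma^2}4$$
for $\epsilon\le\epsilon_0$. ∎

### B.2 A Sequence of Keys

Fix smooth nonincreasing functions $\psi_0,\psi_1,\psi_2:[0,\infty)\to[0,20]$, constant near zero, such that:

- $\psi_0=1$ on $[0,1]$ and $\psi_0=0$ on $[2,\infty)$;
- $\psi_1'\le-4$ on $[1,2]$ and $\psi_1=0$ on $[3,\infty)$;
- $\psi_2'\le-4$ on $[2,5]$ and $\psi_2=0$ on $[6,\infty)$.

The radial functions $\psi_i(\|\cdot\|)$ have gradients and Hessians bounded independently of the dimension.

**Proof of Lemma 6.** Put $\eta=1/(4L)$. Fix a smooth nondecreasing $\chi$ that is 0 on $(-\infty,1-\eta]$ and 1 on $[1,\infty)$, with $\chi'\le CL$ and $|\chi''|\le CL^2$. Define
$$F_l=2^l\big(1+\kappa(24+20l)\big),\qquad\iota=20\kappa\sup\chi'.$$
For small enough $c_2$, we have $F_l\le(1+\eta)2^l$ for $l\le L$, and $(1+\iota)^L\le1+r_0/8$.

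We attach a function to every node. At a leaf with key $k$, it is
$$f(w)=\psi_0(2\|w-k\|/r_0)+\kappa\big(12+\langle k,\rho(w)\rangle\big).$$
At a node of height $l+1$, let $f^-$ and $f^+$ be the functions of its left and right children. Both depend on $\bar u=(w,x_1,\dots,x_l)$. Set
$$\begin{aligned}f={}&(1-\psi_0(s))\big[f^-+\kappa2^l\chi(2^{-l}f^-)\psi_2(s)\big]\\&+\psi_0(s)\big[f^++F_l+20\kappa2^l\big]+\kappa2^l\psi_1(s).\end{aligned}\tag{13}$$
The function in the lemma is that of the root. Informally, a learner who has nearly maximized $f^-$ is attracted to the center $v$, and near $v$ the problem switches to $f^+$.

*Part 1.* By induction, a node of height $l$ has $0\le f\le F_l$. Indeed, $F_l+20\kappa2^l$ lies between the two brackets in (13), and $F_{l+1}=2F_l+40\kappa2^l$. In particular, the second bracket is always at least the first.

Suppose $\|\nabla f^\pm\|\le G_l2^{l/2}$ and $\|\nabla^2f^\pm\|\le G'_l$. At the leaves we may take $G_0,G'_0\le C$. The $\bar u$-gradient of the first bracket is $(1+\kappa\chi'\psi_2)\nabla f^-$, and this multiplier lies in $[1,1+\iota]$. Both brackets are $O(2^l)$, and each derivative of a cutoff in $x=x_{l+1}$ contributes a factor $O(2^{-l/2})$. Hence
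$$\|\nabla_{\bar u}f\|\le(1+\iota)G_l2^{l/2},\qquad\|\nabla_xf\|\le C2^{l/2},$$
$$\|\nabla^2_{\bar u}f\|\le(1+\iota)G'_l+C\kappa L^2G_l^2,\qquad\|\nabla_x\nabla_{\bar u}f\|\le CG_l,\qquad\|\nabla_x^2f\|\le C.$$
We may take $G_{l+1}=((1+\iota)G_l+C)/\sqrt2$, which stays bounded. We may then take $G'_{l+1}=(1+\iota)G'_l+C$, which gives $G'_L\le CL$. The claim for $\|w\|\ge6$ holds at the leaves and is inherited by every node.

*Part 2.* We prove a stronger statement by induction. For a node of height $l$ and any $1\le\gamma\le(1+\iota)^{L-l}$,
$$\|\kappa u-\gamma\nabla f(u)\|\le\kappa r_0/4\quad\Longrightarrow\quad f(u)\ge2^l,\tag{14}$$
where $u$ denotes that node's variables.

Consider a leaf and assume the hypothesis of (14). If $\|w\|>5$, the norm on the left is at least $\kappa(5-2\gamma)>\kappa$. So $\|w\|\le5$, where $\rho$ is the identity. If $w\ne k$, then $\psi_0'\le0$ shows that the component of $\kappa w-\gamma\nabla f$ in the direction of $w-k$ is at least
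$$\kappa\big(\|w-k\|-2(\gamma-1)\big)\ge\kappa\big(\|w-k\|-r_0/4\big).$$
Thus $\|w-k\|\le r_0/2$, and $f\ge1$.

Now consider a node of height $l+1$, and again assume the hypothesis. If $s>0$, let $e=(2^{-l/2}x_{l+1}-v)/s$. Then $\langle x_{l+1},e\rangle\ge2^{l/2}(s-4)$. The term of $\partial f/\partial s$ containing $\psi_0'$ is nonpositive, by the ordering of the brackets. The component of $\kappa u-\gamma\nabla f$ along $e$ is therefore at least
$$\kappa2^{l/2}\Big(s-4-\psi_1'(s)-(1-\psi_0(s))\,\chi(2^{-l}f^-)\,\psi_2'(s)\Big).\tag{15}$$
This is at least $\kappa$ when $s\in[1,2]$ or $s\ge5$, so these cases cannot occur.

If $2<s<5$, then $\nabla_{\bar u}f$ equals $\nabla f^-$ times a number in $[1,1+\iota]$. The inductive hypothesis gives $f^-\ge2^l$, so $\chi(2^{-l}f^-)=1$. Then (15) is again at least $\kappa$, a contradiction.

It follows that $s<1$. Here $\nabla_{\bar u}f=\nabla f^+$, so $f^+\ge2^l$ and $f\ge f^++F_l\ge2^{l+1}$. This proves (14).

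*Part 3.* Use the leaves $j$ satisfying
$$j\bmod2^l\le(1-2\eta)2^l\qquad\text{for all }0\le l\le L.$$
The condition for $l=0$ always holds, and each other $l$ excludes at most a fraction $2\eta$ of the leaves. At least half of them remain.

Fix such a leaf and a $j$-blind point. We show by induction that the ancestor of height $l$ has the affine form in (6) and satisfies
$$f\le(j\bmod2^l)+F_l-2^l\le(1-\eta)2^l.\tag{16}$$
At the leaf, the $\psi_0$ term vanishes. We have $f_j^\circ=12\kappa$, $\alpha_j=1$ and $f\le24\kappa=F_0-1$.

If $j$ lies in the left subtree of the next ancestor, then (16) gives $\chi(2^{-l}f^-)=0$. Blindness gives $\psi_0(s)=\psi_1(s)=0$. Thus $f=f^-$, and both claims persist.

If $j$ lies in the right subtree, then $f$ equals $\psi_0(s)f^+$ plus terms involving only the node's center and its left subtree. These secrets precede $j$, so the affine form persists, with $\alpha_j$ multiplied by $\psi_0(s)$. Moreover,
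$$f\le f^++F_l+40\kappa2^l\le(j\bmod2^l)-2^l+F_{l+1},$$
which gives (16) at height $l+1$.

These recursions define $f_j^\circ$ and $\alpha_j$ at all points and for all values of the secrets. At the root, (16) gives $f<2^L$. ∎

### B.3 Proof of the Lower Bounds in Theorem 1

A learner that stops early can be padded by holding its last model. We may therefore assume that it uses its whole budget.

**Strongly convex losses.** Draw $k\sim\mathcal N(0,I_p/p)$ and take
$$f(w,x)=\langle k,\rho(w)\rangle,\qquad\varkappa=1,\qquad h=\frac{2\epsilon}{\zeta r_0}.$$
Choose the constant $\zeta$ so that $\varphi$ is admissible whenever $\|k\|\le2$. This event has probability at least $3/4$ by Markov's inequality. For small $\epsilon_0$ we have $h\le1/2$.

On this event, $\nabla^2\mathcal L^*\succeq I/2$ and the minimizer is $(\zeta hk,0)$. An $\epsilon$-stationary output $\hat\theta$ therefore satisfies $\|\hat\theta'/(\zeta h)-k\|\le r_0$. A valid learner thus locates $k$ to within $r_0$ with probability at least $\frac34\cdot\frac23=\frac12$.

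By (4), the learner's information consists of the measurements (5), with $\alpha_t=1$ and
$$\sigma_0=\frac\sigma{\zeta h^2}\asymp\frac\sigma{\epsilon^2}.$$
The noise in the other coordinates can be included in the seed. Since $e^{-2p}<1/2$, Lemmas 4 and 5 give $T_{\rm sc}>W$. We apply this in three ways.

- Case (i), with $p=d$, gives $T_{\rm sc}\ge cdR$ in every setting.
- Case (ii), with $p=d\ge16$, gives $T_{\rm sc}\ge cd\tau$ in setting (c).
- Case (iii), with $p=\lfloor(n-1)/(3D)\rfloor$, gives $T_{\rm sc}\ge cn\tau/D^2$ in setting (a), provided $n\ge13D^2$ and $\tau\ge30D$.

If $\tau<30D$, then $n\tau/D^2\le30d$, and the first bound suffices. For the remaining cases, $n<13D^2$ in (a) and $d<16$ in (c), it is enough to show $T_{\rm sc}\ge c\tau$. We may assume $\tau\ge4$.

Keep the same loss and start at $\mu_0=e_1$. For a small constant $c_3$, consider
$$m_\pm(\theta,\mu)=\Big(1-\frac2\tau\Big)\mu\pm\frac{2c_3}\tau\,\psi_0(4|\mu[1]|)\tanh(\theta[1])\,e_1.$$
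Both maps satisfy the assumptions. Their long-term losses $\frac12\|\theta\|^2\mp c_3\tanh\theta[1]$ have Hessians at least $I/2$. A common $\epsilon$-stationary point would satisfy $|\theta[1]|\le\epsilon$ and $c_3\operatorname{sech}^2\theta[1]\le\epsilon$, which is impossible for small $\epsilon_0$.

For $t\le\tau/4$ we have $(1-2/\tau)^t\ge1/2$, so under both maps $\mu_t=(1-2/\tau)^te_1$, whatever is deployed. A learner that stops by then has the same output distribution on both instances, and cannot succeed on both with probability $2/3$. This completes the strongly convex case.

**Nonconvex losses.** Use the function of Lemma 6, with
$$\zeta=\frac{c_4}L,\qquad\varkappa=\zeta\kappa,\qquad h=\frac{4\epsilon}{\zeta\kappa r_0}\asymp L^3\epsilon.$$
Here $c_4$ is a small constant, and $L$ is the largest integer with $h^22^L\le1$. For small $\epsilon_0$,
$$2\le L\le3\Lambda,\qquad\epsilon\le h\le\tfrac12,\qquad2^L\ge\frac c{L^6\epsilon^2}.$$

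Suppose all keys have norm at most 2. Part 1 of Lemma 6 shows that $\varphi$ is admissible. Since $\nabla\mathcal L^*(hu)=\zeta h(\kappa u-\nabla f(u))$, Part 2 shows that every $\epsilon$-stationary $\theta$ has $f(\theta/h)\ge2^L$.

Take $p=\lfloor d/2\rfloor$ for the direct population and $p=\lfloor(n-1)/(3D)\rfloor$ for the cascade. Put $p_0=\lceil C_0\Lambda\rceil$, with $C_0$ chosen below. The dimension hypotheses ensure that $p\ge\max\{p_0,4D,16\}$ and $p+Lp_0\le d$. The function $f$ ignores any remaining coordinates.

Let $W\ge1$ be given by Lemma 5 for
$$\sigma_0=\frac\sigma{\zeta\kappa h^2}\asymp\frac\sigma{L^3\epsilon^2}.$$
Put $N=2^{L-1}$ and $T=NW$. Then $T\le e^{C\Lambda}$, with $C$ independent of $C_0$. We show that $T$ deployments do not suffice.

Draw all secrets independently: the keys from $\mathcal N(0,I_p/p)$, and the centers uniformly from the sphere of radius 4. Choose leaves $j_1<\dots<j_N$ from Part 3 of Lemma 6, and divide time into $N$ epochs of length $W$.

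Define an *idealized run*, with the same seed and noise as the real one. During epoch $i$, it replaces $f$ in (4) by the affine expression in (6) for $j=j_i$. Through the end of epoch $i$, the idealized run depends on no secret that comes after $j_i$.

Fix an epoch with leaf $j$. Condition on the seed, the secrets preceding $j$, and all noise except that on the first coordinate during this epoch. These variables are independent of $k_j$ and determine the run before the epoch. After subtracting known terms and dividing by $\zeta\kappa h^2$, the observations in the epoch are $\langle k_j,a_t\rangle$ plus $\mathcal N(0,\sigma_0^2)$ noise. Here $a_t$ follows (5), with $\alpha_t=\alpha_j(w_t,x_t)$. Lemmas 4 and 5 give
$$\mathbb P(\|w_t-k_j\|<r_0)\le e^{-2p}$$
for every step of the epoch.

Next, the center $v$ of an ancestor that comes after $j$ is independent of the run through this epoch. For any fixed $x$, the inequality $\|x-v\|<3$ implies
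$$\langle x,v\rangle>\tfrac12(\|x\|^2+7)\ge\sqrt7\,\|x\|.$$
By (G3), this has probability at most $e^{-7p_0/32}\le e^{-p_0/5}$. Both estimates also apply to the scaled output $\hat\theta/h$, with $j=j_N$.

Let $\mathcal B$ be the event that some key has norm above 2, or that in the idealized run some point $(w_t,x_t)$ or the scaled output is not blind for the leaf of its epoch. For a large enough $C_0$,
$$\mathbb P(\mathcal B)\le2^Le^{-p/2}+(T+1)\big(e^{-2p}+Le^{-p_0/5}\big)\le\tfrac14.$$

Outside $\mathcal B$, equation (6) and induction on time show that the real and idealized runs coincide. The output then satisfies $f(\hat\theta/h)<2^L$, so it is not $\epsilon$-stationary. The probability that all keys have norm at most 2 and the learner succeeds is therefore at most $1/4$. For a valid learner it would be at least $\frac34\cdot\frac23$. Hence
$$T_{\rm nc}>2^{L-1}W\ge\frac{cW}{L^6\epsilon^2}.$$

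The three cases of Lemma 5 give $W\ge cdR/L^6$, $W\ge cd\tau$ and $W\ge cn\tau/D^2$, respectively. If the cascade is unavailable because $\tau<30D$, case (i) already gives $W\ge cd\ge cn\tau/(30D)$. Since $L,D\le3\Lambda$, we obtain $T_{\rm nc}\ge cP/(\Lambda^{12}\epsilon^2)$ in each setting. ∎
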